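\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\prox}{\mathtt{prox}}
\newcommand{\dist}{\mathtt{dist}}
\newcommand{\vol}{\mathtt{vol}}

\begin{document}
\title{On the Global Optimality of Safeguarded Learning-based Iterations for Nonconvex Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Learning-based iterations for nonconvex inverse problems are often safeguarded: a network proposes a point, the proposal is kept only if it does not increase the objective, and a proximal gradient step follows. Existing theory shows that the network then does no harm. We ask whether a continuous network can make such an iteration globally optimal for every observation, and how many iterations this takes. For regularized least squares with $n$-dimensional observations and a regular initialization, the worst-case answer is exactly $1+\lceil\log_2(n+1)\rceil$. One ReLU network, shared by all iterations, attains any prescribed accuracy in that many steps. When ties are in general position, one continuous module attains an exact global minimizer. With $K<1+\log_2 n$ iterations and $\Lambda$-Lipschitz modules, the optimal failure probability has sharp order $\Lambda^{-(K+1)2^{K-2}}$, already for $\ell_0$ denoising. Iterating the modules alone fails there with probability at least of order $\Lambda^{-K}$. From a spurious local minimizer, $n+1$ iterations can be necessary, and a shared module may never escape.
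\end{abstract}
\begin{IEEEkeywords}
Nonconvex optimization, Safeguarded learning, Global optimality, Topological complexity.
\end{IEEEkeywords}}
\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}
\IEEEPARstart{M}{any} estimation tasks in imaging and statistics ask for a vector $x\in\R^D$ given a noisy linear observation $y\approx Tx$ in $\R^n$. A standard estimator solves
\begin{equation}
\min_x\ \Psi(x;y):=f(x;y)+g(x),\qquad f(x;y)=\tfrac12\|Tx-y\|^2,\label{eq:model}
\end{equation}
where the prior $g$ may be nonsmooth and nonconvex. Usually $T$ and $g$ are fixed, and the problem is solved for many different observations.

Classical solvers, such as the Proximal Gradient (PG) method and its accelerated versions, find critical points of Eq.~\eqref{eq:model} \cite{abs,lilin}. Learning-based methods exploit the repetition by inserting trained networks into the iteration \cite{lista,ircnn}. The Flexible Iterative Modularization Algorithm (FIMA) of Liu, Cheng, He, Fan, Lin and Luo \cite{fima} combines the two. Its explicit version, eFIMA, lets a module propose a point, compares objective values, and applies a PG step to the better point. Liu et al.\ prove that the accumulation points are critical for every choice of module.

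However, PG has this guarantee already. One adds a network in the hope of reaching better solutions, and the experiments in \cite{fima} show learned modules avoiding poor ones. It is not clear that this can be guaranteed, even with unlimited network size and perfect training. A network is continuous, whereas the global minimizer of Eq.~\eqref{eq:model} jumps as $y$ varies. The comparison in eFIMA is discontinuous, but it yields one bit per iteration, and the algorithm keeps no record of that bit beyond its current iterate. This raises the following question.
\begin{quote}
\emph{Can a continuous module make eFIMA globally optimal for every observation? If so, how many iterations are needed, and how often must it fail with fewer?}
\end{quote}

We answer all three parts. The mechanism behind the positive results is that a module can propose a different point with almost the same objective value. It then controls the outcome of the comparison, and can read that outcome from the next iterate. Our contributions are as follows.
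\begin{enumerate}
\item From a regular initialization, $K_n:=1+\lceil\log_2(n+1)\rceil$ iterations with one shared ReLU network reach any prescribed accuracy for all observations (Theorem~\ref{thm:log}). For every $n\ge2$ this count is optimal, even if the module may change at each iteration (Theorem~\ref{thm:lower}).
\item When ties are in general position, $n+1$ continuous functions of $y$ contain all global minimizers (Proposition~\ref{prop:cover}). Consequently $K_n$ iterations give exact global minimization.
\item For fewer iterations we determine the exponent in the tradeoff between the Lipschitz constant of the module and the failure probability. It equals $(K+1)2^{K-2}$ (Theorems~\ref{thm:rate} and~\ref{thm:lower}).
\item The bound $K_n$ also holds for the deconvolution architecture of \cite{fima}, in which the network sees only the output of a Tikhonov step (Corollary~\ref{cor:deconv}).
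\end{enumerate}
These results concern what the architecture can represent. The modules depend on the problem, their size may be exponential in $n$, and we make no claim about training them.

\section{Related Work}
\subsection{Safeguarded Learning-based Iterations}
Comparing a tentative point with a safe one is the device behind monotone accelerated PG \cite{lilin}, and FIMA \cite{fima} applies it to arbitrary modules. Other safeguards constrain a network to output descent directions \cite{moeller}, or fall back to a classical method after testing a residual \cite{heaton} or a loss \cite{guard}. These analyses recover the guarantees of a classical solver. Global guarantees are available under structural assumptions on the landscape, for example for random generative priors \cite{hand}. Our results allow any number of spurious local minimizers.

\subsection{Continuous Maps and Discontinuous Solutions}
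The conflict between accuracy and stability of networks for inverse problems is studied in \cite{kernel}. One practical response to multimodality is to predict several initial points and keep the best \cite{miso}. Proposition~\ref{prop:cover} determines how many continuous predictors this requires in general position. Jore and Liu \cite{jore} represent set-valued maps with finitely many given branches by weight-tied dynamics. We instead ask a prescribed monotone algorithm to select a globally optimal branch in few steps.

Counting the branchings that topology forces on an algorithm goes back to Smale \cite{smale}, who used the Schwarz genus; see also \cite{farber}. The closest result to our upper bound is due to Krieg, Novak and Ullrich \cite{knu}. They recover a vector in $\R^n$ to any precision from $\lceil\log_2(n+1)\rceil+1$ adaptive Lipschitz measurements, or $\lceil\log_2 n\rceil+1$ continuous ones. We borrow their idea of bisecting the $n+1$ colors of a cover by means of distance functions. Their algorithm may store answers, change its functional and decode arbitrarily, and they leave its optimality open. Here one continuous map must do all of this through the iterate of a descent method. Our lower bounds are for that setting and do not settle their question.

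We also use the shifted cube grids familiar from the Kolmogorov--Ostrand superposition theorem \cite{ostrand}, and the dimension bound for singular sets of convex functions \cite{aac}. Lemma~\ref{lem:kkm} is a quantitative form of the Knaster--Kuratowski--Mazurkiewicz (KKM) lemma. Its proof follows the degree and Jacobian argument of Besicovitch and Derrick \cite{derrick}.

\section{The Main Results}
Throughout, $D\ge2$ and the observations range over a compact convex set $\Y\subset\R^n$ with nonempty interior. The prior $g$ is proper, lower semi-continuous and bounded below, and $\Psi(\cdot;0)$ is coercive. We write $\Psi^*(y)$ for the minimum in Eq.~\eqref{eq:model} and $M(y)$ for the set of minimizers. Proofs are in the Appendix.

\subsection{Safeguarded Iterations with Continuous Modules}
Fix $\gamma>0$ with $\gamma\|T\|^2<1$, and any selection
\[
P_y(x)\in\prox_{\gamma g}\big(x-\gamma\nabla f(x;y)\big),\qquad
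\prox_{\gamma g}(z)=\arg\min_x\Big\{g(x)+\tfrac1{2\gamma}\|x-z\|^2\Big\}.
\]
Given an initialization $x^0=x^0(y)$ and modules $\A^k:\R^D\times\R^n\to\R^D$, eFIMA \cite[Alg.~1]{fima} performs
\begin{equation}
u^k=\A^k(x^k,y),\qquad
v^k=\begin{cases}u^k,&\Psi(u^k;y)\le\Psi(x^k;y),\\ x^k,&\text{otherwise},\end{cases}\qquad
x^{k+1}=P_y(v^k).\label{eq:efima}
\end{equation}
The objective values do not increase. The module is \emph{shared} if $\A^k=\A$ for all $k$, as in \cite{fima}. It is $\Lambda$-Lipschitz if
\[
\|\A(x,y)-\A(x',y')\|\le\Lambda\max\{\|x-x'\|,\|y-y'\|\}.
\]
A point $x$ is $\eps$-optimal for $y$ if $\Psi(x;y)\le\Psi^*(y)+\eps$. The \emph{failure set} after $K\ge1$ iterations is
\[
\F^K_\eps=\{y\in\Y:\ x^K(y)\text{ is not $\eps$-optimal for }y\}.
\]
Its outer Lebesgue measure $\vol(\F^K_\eps)$ is, up to normalization, the failure probability for uniformly distributed data.

\begin{defi}\label{def:regular}
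A pair $(x,y)$ is \emph{regular} if $g$ is $C^2$ near $x$, $\nabla_x\Psi(x;y)\ne0$, and $\prox_{\gamma g}$ is single-valued and a $C^1$ diffeomorphism near $x-\gamma\nabla f(x;y)$. A Lipschitz initialization is \emph{$K$-regular} if $(P_y^k(x^0(y)),y)$ is regular for all $y\in\Y$ and $0\le k<K$.
\end{defi}

This condition involves only the first few plain PG iterates. It requires no smoothness at the minimizers. If $g$ is $C^2$ with $\nabla^2g\succeq-\mu I$ and $\gamma\mu<1$, then $P_y$ is a diffeomorphism whose fixed points are the critical points. In that case every Lipschitz initialization that is nowhere critical is $K$-regular for all $K$. Sparse priors are treated in Sec.~\ref{sec:app}.

\subsection{Global Optimality in Logarithmically Many Iterations}
Approximate minimization needs no further assumption. Exact minimization needs one on ties.

\begin{defi}\label{def:gp}
The problem is in \emph{general position} if there is $\sigma>0$ such that, for every $y\in\Y$, distinct points of $M(y)$ are at distance at least $\sigma$ and the family $(Tx)_{x\in M(y)}$ is affinely independent.
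\end{defi}

\begin{prop}\label{prop:cover}
In general position there are continuous maps $\phi_1,\dots,\phi_{n+1}:\Y\to\R^D$ such that $M(y)\subseteq\{\phi_1(y),\dots,\phi_{n+1}(y)\}$ for all $y\in\Y$.
\end{prop}

The number $n+1$ does not depend on how many wells of $\Psi$ become optimal as $y$ varies. Testing these candidates in turn would take $n+1$ iterations and $n+1$ modules. The safeguard permits an exponentially faster search with a single module.

\begin{thm}\label{thm:log}
Let $K=K_n=1+\lceil\log_2(n+1)\rceil$, and let the initialization be $K$-regular.
\begin{itemize}
\item[(a)] For every $\eps>0$ there is a shared ReLU network for which $\F^K_\eps=\emptyset$.
\item[(b)] In general position there is a shared continuous module for which $x^K(y)\in M(y)$ for all $y\in\Y$.
\end{itemize}
\end{thm}

\begin{remark}
The comparison in Eq.~\eqref{eq:efima} is essential. Take $T=I$, $g(x)=\sum_i(1-x_i^2)^2$, $\gamma<1/4$, $\Y=[-1,1]^n$ and $\eps<1/2$. An $\eps$-optimal point has $x_1>0$ when $y_1=1$, has $x_1<0$ when $y_1=-1$, and never has $x_1=0$. Since $P_y(x)$ is jointly continuous here, no finite composition of continuous modules and PG steps, applied to a continuous initialization, succeeds on all of $\Y$.
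\end{remark}

\subsection{Fewer Iterations with Lipschitz Modules}
Put
\[
\omega_K=(K+1)2^{K-2},\qquad\text{so that}\qquad(\omega_1,\omega_2,\omega_3,\omega_4,\omega_5)=(1,3,8,20,48).
\]

\begin{thm}\label{thm:rate}
Let $2^{K-1}<D$, let the initialization be $K$-regular, and fix $\eps>0$. There is a constant $C$ such that, for every $\Lambda\ge1$, some shared $\Lambda$-Lipschitz module satisfies
\[
\vol(\F^K_\eps)\le C\Lambda^{-\omega_K}.
\]
\end{thm}

\begin{remark}
The exponent has a simple meaning. There are $2^{K-1}$ possible histories before the last proposal. A history with $\nu$ acceptances applies the module $\nu+1$ times in succession, so it can resolve a jump within a layer of width $\Lambda^{-\nu-1}$. We arrange that failure requires $y$ to lie in all of these layers. The sum of $\nu+1$ over all histories is $\omega_K$.
\end{remark}

\subsection{Matching Lower Bounds}
We use two denoising problems with $T=I$ and $D=n\ge2$. Each comes with an integer $d$.
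\begin{itemize}
\item[(S)] \emph{Sparse model}, $d=n-1$. Here $g=\frac12\|\cdot\|_0$, the step $\gamma\in(0,1)$ is arbitrary, and $\Y=[\sqrt{1-\beta},\sqrt{1+\beta}]^n$ for a small $\beta=\beta(n,\gamma)>0$.
\item[(V)] \emph{Vertex model}, $d=n$. Let $p_1,\dots,p_{n+1}$ be unit vectors forming a regular simplex, and let $\Y$ be their convex hull. Put $g(2p_i)=-2-\frac1{2n}$, $g=0$ elsewhere, and $\gamma=1/20$.
\end{itemize}

\begin{thm}\label{thm:lower}
In each model there are $\eps,\zeta>0$ such that $x^0=y+\zeta e_1$ is $K$-regular for every $K$ and the following hold. The modules need not be shared, and $c>0$ is independent of the modules and of $\Lambda\ge1$.
\begin{itemize}
\item[(a)] If $2^{K-1}\le d$, then $\vol(\F^K_\eps)>0$ for all continuous modules, and $\vol(\F^K_\eps)\ge c\Lambda^{-\omega_K}$ for all $\Lambda$-Lipschitz modules.
\item[(b)] For the iteration $x^{k+1}=\A^k(x^k,y)$ with $\Lambda$-Lipschitz modules, $\vol(\F^K_\eps)\ge c\Lambda^{-K}$ for every $K$.
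\item[(c)] Model (V) is in general position. In model (S), exact minimization on all of $\Y$ by eFIMA with continuous modules requires $K\ge n$.
\end{itemize}
\end{thm}

Since $K<K_n$ is equivalent to $2^{K-1}\le n$, model (V) shows that both parts of Theorem~\ref{thm:log} are sharp for every $n\ge2$. In both models the least possible failure volume is $\Theta(\Lambda^{-\omega_K})$ whenever $2^{K-1}<n$. Part (c) shows that general position cannot be dropped from Theorem~\ref{thm:log}(b). Regularity cannot be dropped either.

\begin{cor}\label{cor:critical}
For every problem, initialization and $\eps>0$, there are $n+1$ continuous modules with $\F^{n+1}_\eps=\emptyset$. Conversely, start model (S) or (V) at the strict local minimizer $x^0=y$, and take $\eps$ from Theorem~\ref{thm:lower}. If at most $d$ distinct continuous maps occur among the modules, then on a set of observations of positive volume the iterates never move and are not $\eps$-optimal.
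\end{cor}

\begin{remark}
Thus the worst-case count from an arbitrary initialization is exactly $n+1$. Running PG to convergence before calling the network can raise the required number of iterations exponentially. For a shared module it can make success impossible.
\end{remark}

\section{Applications}\label{sec:app}
\textbf{Non-blind deconvolution.} In \cite[Sec.~4]{fima}, $T$ is a blur composed with an inverse wavelet transform and the prior is an $\ell_p$ penalty. We take $g(x)=\lambda\sum_i|x_i|^p$ with $\lambda>0$, $0\le p<1$ and $0^0=0$. For an orthogonal wavelet transform, the module used there is $\A_g\circ\A_f$, where
\[
\A_f(x,y)=(T^\top T+\tau I)^{-1}(T^\top y+\tau x),\qquad\tau>0,
\]
and the network $\A_g:\R^D\to\R^D$ has no separate access to $y$. This restricted form still achieves the logarithmic bound.

\begin{cor}\label{cor:deconv}
Let $T$ be invertible and let $g$ and $\A_f$ be as above. There is a constant initialization such that, for every $\eps>0$, some ReLU network $\A_g$ gives $\F^{K_n}_\eps=\emptyset$ with the shared module $\A_g\circ\A_f$.
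\end{cor}

The count does not depend on $\eps$ or on the conditioning of $T$. For $n=10^6$ it is $21$.

\textbf{Codebook, subspace and mixture priors.} Let $g=\min_a(g_a+c_a)$ over finitely many indices $a$. Each $g_a$ is quadratic on an affine subspace and $+\infty$ off it, and $f+g_a$ is strictly convex on that subspace. Under the standing assumptions, this includes finite codebooks, weighted unions of subspaces, and Gaussian mixtures with hard assignment.

\begin{cor}\label{cor:mixture}
For almost every choice of the offsets $(c_a)$, this problem is in general position. Hence, from any $K_n$-regular initialization, one continuous module finds an exact global minimizer for every $y\in\Y$ in $K_n$ iterations, regardless of the number of components.
\end{cor}

\section{Conclusion}
The comparison in eFIMA was introduced to protect convergence. We showed that it also lets one continuous network represent a discontinuous global solver, and we found the optimal number of iterations and the optimal failure exponent. We have not determined the necessary network size or the dependence of the constants on the dimension. The error-control and multi-block versions of FIMA use a different test and are not covered.

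\appendices
\section{Proofs}
\subsection{Preliminaries}
We use the following standard results.
\begin{itemize}
\item A continuous map from a closed subset of a Euclidean space to $\R^D$ has a continuous extension (Tietze). A Lipschitz map has an extension whose constant is at most $\sqrt D$ times larger (McShane, applied to each coordinate).
\item Every continuous piecewise affine map with finitely many pieces is a ReLU network \cite{arora}.
\item A continuous self-map of a simplex that maps each face into itself is onto (a form of Brouwer's theorem).
\item A Lipschitz map $G$ between spaces of equal dimension is differentiable almost everywhere, and $\vol(G(A))\le\int_A|\det DG|$ for measurable $A$ \cite[3.1.6, 3.2.3]{federer}.
\item Let $\mathcal H^k$ be Hausdorff measure, with $\mathcal H^0$ the counting measure. If $\mathcal H^{k+1}(A)=0$, then $\mathcal H^k(A\cap S)=0$ for almost every sphere $S$ with a given center (Eilenberg's inequality \cite[2.10.25]{federer}).
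\end{itemize}

The definition of the proximal map and the quadratic form of $f$ give
\[
\Psi(P_y(x);y)\le\Psi(x;y)-\tfrac12(\gamma^{-1}-\|T\|^2)\|P_y(x)-x\|^2.
\]
Regular pairs form an open set, on which $(x,y)\mapsto(P_y(x),y)$ is a local diffeomorphism. At a regular pair $P_y(x)\ne x$, since otherwise $\nabla_x\Psi=0$. The descent is therefore strict there.

Let $\mathcal G=\{(y,x):y\in\Y,\ x\in M(y)\}$. This set is bounded, because $\Psi(x;y)\ge\frac12\Psi(x;0)+\frac12\inf g-\frac12\|y\|^2$. It is closed, because $\Psi$ is lower and $\Psi^*$ is upper semi-continuous. Hence $\mathcal G$ is compact.

\subsection{Continuous Candidates}
\subsubsection{Proof of Proposition~\ref{prop:cover}}
\begin{proof}
Write $\pi(y,x)=y$. For a compact $H\subseteq\mathcal G$, let $Y_j(H)$ be the set of $y$ over which $H$ has at least $j$ points. Say that $H$ has \emph{height at most $m$} if
\[
\mathcal H^{m+1-j}(Y_j(H))=0\qquad(1\le j\le m+1).
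\]
Call a compact subset of $\mathcal G$ a \emph{sheet} if $\pi$ is injective on it. A sheet is the graph of a continuous map on a compact set. By Tietze's theorem it suffices to cover $\mathcal G$ by $n+1$ sheets.

We first show that $\mathcal G$ has height at most $n+1$. The function
\[
h(y)=\tfrac12\|y\|^2-\Psi^*(y)=\sup_x\{\langle Tx,y\rangle-\Psi(x;0)\}
\]
is finite and convex on $\R^n$, and $TM(y)\subseteq\partial h(y)$. Affine independence gives $Y_{n+2}(\mathcal G)=\emptyset$. If $j\le n+1$ and $y\in Y_j(\mathcal G)$, then $y+\partial h(y)$ contains a simplex of dimension $j-1$. Its projection on some $j-1$ coordinates has nonempty interior, so it contains a point $w$ with $j-1$ rational coordinates. Now $y=\prox_h(w)$, and $\prox_h$ is $1$-Lipschitz. Thus $Y_j(\mathcal G)$ is covered by countably many Lipschitz images of $\R^{n+1-j}$, and is $\mathcal H^{n+2-j}$-null.

We next show by induction that a compact $H$ of height at most $m$ is a union of $m$ sheets. If $m=0$, then $H$ is empty. Let $m\ge1$ and $(y_0,x_0)\in H$. By compactness and separation, for small $r$ no $(y,x)\in H$ has both $\|y-y_0\|\le r$ and $\|x-x_0\|=\sigma/3$. By Eilenberg's inequality we can choose such an $r$ so that the sphere $S=\{y:\|y-y_0\|=r\}$ satisfies
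\begin{equation}
\mathcal H^{m-j}(S\cap Y_j(H))=0\qquad(1\le j\le m).\label{eq:sphere}
\end{equation}
Put $W=\{(y,x)\in H:\|y-y_0\|<r,\ \|x-x_0\|<\sigma/3\}$, and define $W^+$ by the non-strict inequalities. Then $W$ is open in $H$, $W^+$ is a sheet, and $\pi W^+\setminus\pi W\subseteq S$.

Cover $H$ by finitely many such sets $W_1,\dots,W_N$, with spheres $S_1,\dots,S_N$, and let
\[
V=\bigcup_a\Big(W_a\setminus\pi^{-1}\Big(\bigcup_{b<a}\pi W_b^+\Big)\Big).
\]
The set $V$ is open in $H$, and $\pi$ is injective on it. Suppose $y\in\pi H\setminus\pi V$, and let $a$ be the first index with $y\in\pi W_a^+$. Then $y\notin\pi W_a$, so $y\in S_a$. Consequently
\[
Y_j(H\setminus V)\subseteq Y_{j+1}(H)\cup\bigcup_a\big(S_a\cap Y_j(H)\big).
\]
By Eq.~\eqref{eq:sphere}, the compact set $H\setminus V$ has height at most $m-1$. It is therefore a union of $m-1$ sheets.

For small $\delta>0$, the closed $\delta$-neighborhood in $H$ of each of these sheets is still a sheet. Otherwise, pairs of points in a common fiber, at distance at least $\sigma$, would accumulate at two distinct points of the original sheet in a common fiber. The complement in $H$ of the open $\delta$-neighborhoods is a compact subset of $V$. It is the required $m$-th sheet.
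\end{proof}

\subsubsection{Approximate Candidates}
Let $\Pi$ be the projection of $\R^2$ onto the closed unit disc.

\begin{lem}\label{lem:grid}
Fix $\eps>0$ and $m\ge1$. There are $\delta_0\in(0,1)$, $C>0$, $1$-Lipschitz maps $a_j:\Y\to\R^2$ and Lipschitz maps $\Xi_j:\R^2\to\R^D$, $1\le j\le m$, with the following properties.
\begin{itemize}
\item[(i)] For $\delta>0$, the point $\Xi_j(\Pi(a_j(y)/\delta))$ is $\eps$-optimal where $\|a_j(y)\|\ge\delta$. It is locally constant in $y$ where $\|a_j(y)\|>\delta$.
\item[(ii)] If $0<\delta_j\le\delta_0$, the set $\{y\in\Y:\|a_j(y)\|<\delta_j\text{ for all }j\}$ has volume at most $C\prod_j\delta_j$. It is empty if $m>n$.
\end{itemize}
\end{lem}
\begin{proof}
Let $R$ bound $\|Tx\|$ on $\mathcal G$. For $x\in M(y)$ and $x'\in M(y')$,
\[
\Psi(x';y)-\Psi(x;y)=\Psi(x';y')-\Psi(x;y')-\langle Tx'-Tx,y-y'\rangle\le2R\|y-y'\|.
\]
Choose $r\in(0,1)$ with $2Rr\sqrt n\le\eps$. Let $Z_j$ be the set of points with some coordinate in $r(\mathbb Z+j/m)$. Its complement is a union of open cubes. To each of the finitely many cubes meeting $\Y$, assign a minimizer $\xi$ for one observation in that cube. Then $\xi$ is $\eps$-optimal for all observations in the cube. Assign also a unit vector $c\in\R^2$, different for different cubes.

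Put $a_j(y)=\dist(y,Z_j)\,c$ on each cube and $a_j=0$ on $Z_j$. This map is $1$-Lipschitz, because a segment between different cubes meets $Z_j$. Any Lipschitz $\Xi_j$ with $\Xi_j(c)=\xi$ for each cube satisfies (i).

Take $\delta_0=r/(2m)$. A real number is at distance less than $\delta_0$ from at most one of the $m$ sets $r(\mathbb Z+j/m)$. A point of the set in (ii) therefore has $m$ distinct coordinates, the $j$-th of which is within $\delta_j$ of $r(\mathbb Z+j/m)$. This is impossible if $m>n$. Otherwise, summing over the choices of coordinates gives the volume bound.
\end{proof}

\subsection{Decision Trees inside eFIMA}
Fix $K$. A \emph{node} is a binary word $s$ of length $|s|\le K-1$, where $1$ means acceptance and $0$ rejection. The $2^{K-1}$ words of length $K-1$ are \emph{leaves}, and the others are \emph{inner} nodes. We write $t\succeq s$ if $t$ extends $s$, and $\nu(s)$ for the number of ones in $s$. Thus
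\begin{equation}
\sum_{t\text{ leaf}}(\nu(t)+1)=(K-1)2^{K-2}+2^{K-1}=\omega_K.\label{eq:sum}
\end{equation}
A \emph{tree} consists of continuous maps $x_s:\Y\to\R^D$ for all nodes and $u_s:\Y\to\R^D$ for inner nodes. We require all pairs $(x_s(y),y)$ and $(u_s(y),y)$ to be regular, and
\begin{equation}
x_\emptyset=x^0,\qquad x_{s0}(y)=P_y(x_s(y)),\qquad x_{s1}(y)=P_y(u_s(y)).\label{eq:tree}
\end{equation}
For $y,y'\in\Y$ and a map $F$, abbreviate $\Delta F=\|F(y)-F(y')\|$ and $\Delta y=\|y-y'\|$.

The next lemma prescribes the outcome of each comparison through a function $h_s$. It also stores a message $b_s$ in the accepted iterate.

\begin{lem}\label{lem:tree}
Let $x^0$ be $K$-regular. There are $\eta,c,C>0$ such that, for any continuous $h_s:\Y\to[-1,1]$ and $b_s:\Y\to[-1,1]^{D-1}$ indexed by the inner nodes, some tree satisfies
\begin{equation}
\Psi(u_s(y);y)-\Psi(x_s(y);y)=\eta h_s(y)\label{eq:test}
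\end{equation}
and, for all $y,y'\in\Y$:
\begin{itemize}
\item[(i)] $\|u_s(y)\|\le C$, and $\|x_s(y)-x_{s'}(y')\|+\Delta y\ge c$ for distinct nodes $s,s'$;
\item[(ii)] $\Delta u_s\le C(\Delta x_s+\Delta h_s+\Delta b_s+\Delta y)$;
\item[(iii)] $\Delta x_s\le C(\Delta x_{s0}+\Delta y)$ and $\Delta b_s\le C(\Delta x_{s1}+\Delta y)$.
\end{itemize}
\end{lem}
\begin{proof}
\emph{Coordinates.} Let $w:\Y\to\R^D$ be Lipschitz, with all pairs $(w(y),y)$ regular. The hyperplanes $\nabla_x\Psi(w(y);y)^\perp$ depend on $y$ in a Lipschitz way. Since $\Y$ is convex, they have a Lipschitz orthonormal frame $E(y)\in\R^{D\times(D-1)}$: transport one frame from a base point along segments, using a fixed number of small rotations. Consider the equations
\[
\Psi(u;y)-\Psi(w(y);y)=\alpha,\qquad E(y)^\top(u-w(y))=b.
\]
Their derivative in $u$ is invertible at $u=w(y)$. Apply the implicit function theorem with $(w,E,y)$ ranging over a compact parameter set. It gives a solution $u=U_w(\alpha,b,y)$ for $(\alpha,b)$ in a ball about $0$ that is independent of $y$. The map $U_w$ is jointly Lipschitz, and $U_w(0,0,y)=w(y)$.

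\emph{A reference tree.} We construct a Lipschitz tree with states $z_s$ and proposals $w_s$ such that $\Psi(w_s;y)=\Psi(z_s;y)$. At level $k$ we maintain the following property: for every $y$, the points
\[
z_{s'}(y)\quad(|s'|<k),\qquad P_y^j(z_s(y))\quad(|s|=k,\ 0\le j\le K-1-k)
\]
are pairwise distinct and form regular pairs with $y$. At level $0$ this follows from $K$-regularity and strict descent.

Suppose it holds at level $k\le K-2$. For $|s|=k$, put $w_s(y)=U_{z_s}(0,\delta e_1,y)$ with $\delta>0$ small; this uses $D\ge2$. Define the children by Eq.~\eqref{eq:tree}. The new points in the list are $P_y^j(w_s(y))$ for $1\le j\le K-1-k$. As $\delta\to0$ they tend uniformly to $P_y^j(z_s(y))$, and $w_s$ tends to $z_s$. By compactness, for small $\delta$ they are all regular, and the only possible coincidence is $P_y^j(w_s(y))=P_y^j(z_s(y))$. This is excluded because $w_s(y)\ne z_s(y)$ and $P_y$ is injective on balls of a uniform radius about a compact set of regular pairs. At level $K-1$ we conclude that the graphs of the $z_s$ are disjoint compact sets.

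\emph{The required tree.} Define $x_s$ by Eq.~\eqref{eq:tree}, with
\[
u_s(y)=U_{w_s}\big(\Psi(x_s(y);y)-\Psi(z_s(y);y)+\eta h_s(y),\ \eta b_s(y),\ y\big).
\]
By induction on $|s|$, this is well defined for small $\eta$, and $x_s-z_s$ and $u_s-w_s$ are $O(\eta)$ uniformly in $y$ and in the functions $h$ and $b$. Fix a sufficiently small $\eta$. Regularity, Eq.~\eqref{eq:test} and (i) follow. Estimate (ii) holds because $U_{w_s}$ and $z_s$ are Lipschitz and $\Psi$ is Lipschitz near the graph of $z_s$.

On a thin compact tube about the graph of $z_s$ or $w_s$, the map $(x,y)\mapsto(P_y(x),y)$ is an injective local diffeomorphism. Its inverse is therefore Lipschitz. This gives the first estimate in (iii), and also $\Delta u_s\le C(\Delta x_{s1}+\Delta y)$. The second estimate now follows from $\eta b_s=E^\top(u_s-w_s)$, where $E$ is the frame belonging to $w_s$.
\end{proof}

Given closed sets $F_t\subseteq\Y$ indexed by the leaves, define
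\begin{equation}
\rho_s(y)=\min\Big\{1,\ \dist\Big(y,\bigcup_{t\succeq s}F_t\Big)\Big\},\qquad h_s=\rho_{s1}-\rho_{s0},\label{eq:h}
\end{equation}
with $\dist(y,\emptyset)=\infty$. Each $h_s$ is $2$-Lipschitz with values in $[-1,1]$, and $\rho_s=\min\{\rho_{s0},\rho_{s1}\}$. In the next lemma, $\mathcal O(x,y)$ is the input that the network sees.

\begin{lem}\label{lem:wire}
Let a tree satisfy Eqs.~\eqref{eq:test} and \eqref{eq:h} for some $\eta>0$. For each leaf let $u_t=\phi_t:\Y\to\R^D$ be continuous. Let $\mathcal O:\R^D\times\R^n\to\R^q$ be continuous, and suppose that $(s,y)\mapsto\mathcal O(x_s(y),y)$ is injective.
\begin{itemize}
\item[(a)] There is a continuous $\mathcal N:\R^q\to\R^D$ such that
\begin{equation}
\mathcal N(\mathcal O(x_s(y),y))=u_s(y)\quad\text{for all nodes $s$ and all }y\in\Y.\label{eq:wire}
\end{equation}
For any such $\mathcal N$, run eFIMA with the shared module $\mathcal N\circ\mathcal O$. If $y\in\bigcup_tF_t$, then $\Psi(x^K;y)\le\Psi(\phi_t(y);y)$ for some $t$ with $y\in F_t$.
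\item[(b)] Suppose that the $F_t$ cover $\Y$, and that each $\phi_t$ is locally constant and $\eps$-optimal on a neighborhood of $F_t$ in $\Y$. Then some ReLU network $\mathcal N'$ gives $\F^K_\eps=\emptyset$ with the shared module $\mathcal N'\circ\mathcal O$.
\end{itemize}
\end{lem}
\begin{proof}
(a) The injective map in the hypothesis is a homeomorphism onto a compact set $\Gamma$. Thus Eq.~\eqref{eq:wire} defines a continuous map on $\Gamma$, which extends by Tietze's theorem. At the state $x_s(y)$ of an inner node, the proposal is accepted exactly when $\rho_{s1}(y)\le\rho_{s0}(y)$. The run therefore moves to a child with the same value of $\rho$. If $\rho_\emptyset(y)=0$, it reaches after $K-1$ iterations a leaf $t$ with $y\in F_t$. The last proposal is $\phi_t(y)$, and the inequality holds whether or not it is accepted.

(b) Choose $\kappa\in(0,1)$ so that each compact set $\{\rho_t\le\kappa\}$ lies in the interior, relative to $\Y$, of the given neighborhood. This set splits into finitely many compact pieces on which $\phi_t$ is constant. Sufficiently small closed neighborhoods in $\R^q$ of the images of these pieces are disjoint, and meet $\Gamma$ only where Eq.~\eqref{eq:wire} prescribes the same constants. Extend $\mathcal N$ to these neighborhoods by those constants before applying Tietze's theorem.

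Let $\mathcal N'$ be the piecewise affine interpolant of $\mathcal N$ on a fine triangulation of a large cube, composed with the projection onto that cube. It is a ReLU network. As the mesh tends to zero, it converges uniformly to $\mathcal N$ on the cube, and it equals the above constants on fixed smaller neighborhoods.

Run the iteration with $\mathcal N'$, forcing the decisions to follow a word $s$. Since $P$ and $\Psi$ are continuous near regular pairs, the resulting state converges uniformly to $x_s$. At inner nodes the tested difference converges uniformly to $\eta h_s$. Hence, for a fine mesh, each decision of the actual run increases $\rho$ by at most $\kappa/K$. The run reaches a leaf with $\rho_t(y)\le\kappa$, at a state close enough to $x_t(y)$ that the last proposal is exactly $\phi_t(y)$. This point is $\eps$-optimal.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:log}}
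\begin{proof}
There are $m=2^{K-1}\ge n+1$ leaves. For (a), index the maps of Lemma~\ref{lem:grid} by the leaves and put
\begin{equation}
F_t=\{y\in\Y:\|a_t(y)\|\ge\delta_0\},\qquad\phi_t=\Xi_t(\Pi(2a_t/\delta_0)).\label{eq:cand}
\end{equation}
These satisfy the hypotheses of Lemma~\ref{lem:wire}(b). For (b), assign the maps of Proposition~\ref{prop:cover} to the leaves, with repetitions if needed, and put $F_t=\{y:\phi_t(y)\in M(y)\}$. These sets cover $\Y$, and they are closed because $\mathcal G$ is closed.

In both cases apply Lemma~\ref{lem:tree} with Eq.~\eqref{eq:h} and $b_s=0$. By its part (i), Lemma~\ref{lem:wire} applies with $\mathcal O(x,y)=(x,y)$ and gives the conclusion.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:rate}}
\begin{proof}
Apply Lemma~\ref{lem:grid} with $m=2^{K-1}$, and let $\ell\ge1/\delta_0$. Constants below do not depend on $\ell$. Define
\[
a_t^{(j)}=\Pi(\ell^ja_t),\qquad F_t=\{y\in\Y:\|a_t(y)\|\ge\ell^{-\nu(t)-1}\},\qquad u_t=\phi_t=\Xi_t\big(a_t^{(\nu(t)+1)}\big).
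\]
Since $a_t^{(j+1)}=\Pi(\ell a_t^{(j)})$, we have
\begin{equation}
\Delta a_t^{(j+1)}\le\ell\,\Delta a_t^{(j)}.\label{eq:amp}
\end{equation}
For an inner node $s$, let $b_s$ list the vectors $a_t^{(\nu(s)+1)}$ over the leaves $t\succeq s1$, padded with zeros. This uses at most $2\cdot2^{K-2}\le D-1$ coordinates. Take the tree of Lemma~\ref{lem:tree} for these messages and for $h_s$ in Eq.~\eqref{eq:h}.

We claim that
\begin{equation}
\Delta a_t^{(\nu(s))}\le C(\Delta x_s+\Delta y)\qquad\text{for every node $s$ and leaf }t\succeq s.\label{eq:read}
\end{equation}
At the root this holds because $a_t^{(0)}$ is $1$-Lipschitz. It passes from $s$ to $s0$ by the first estimate of Lemma~\ref{lem:tree}(iii). At $s1$ it follows from the second estimate, since $a_t^{(\nu(s1))}$ is part of $b_s$.

Eqs.~\eqref{eq:amp} and \eqref{eq:read} bound $\Delta b_s$ at an inner node, and $\Delta\phi_s$ at a leaf, by $C\ell(\Delta x_s+\Delta y)$. With Lemma~\ref{lem:tree}(ii), this gives
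\[
\Delta u_s\le C\ell(\Delta x_s+\Delta y)\qquad\text{for all nodes }s.
\]
The $u_s$ are uniformly bounded, and the graphs of different $x_s$ are uniformly separated. Hence $(x_s(y),y)\mapsto u_s(y)$ is $C\ell$-Lipschitz on the union of these graphs. It extends to a $C'\ell$-Lipschitz module.

By Lemmas~\ref{lem:wire}(a) and \ref{lem:grid}(i), failure occurs only outside $\bigcup_tF_t$. Lemma~\ref{lem:grid}(ii) and Eq.~\eqref{eq:sum} bound the volume of that set by $C\ell^{-\omega_K}$. Take $\ell=\Lambda/C'$ when $\Lambda\ge C'/\delta_0$. For smaller $\Lambda$, use a constant module and enlarge $C$.
\end{proof}

\subsection{Lower Bounds}
Let $\Sigma=\{\theta\in\R^{d+1}:\theta_i\ge0,\ \sum_i\theta_i=1\}$, with vertices $e_1,\dots,e_{d+1}$.

\begin{lem}\label{lem:kkm}
Let $m\le d$ and $\delta_1,\dots,\delta_m>0$. Suppose that the sets $S_{j,i}\subseteq\{\theta\in\Sigma:\theta_i\ge\delta_j\}$, for $1\le j\le m$ and $1\le i\le d+1$, satisfy $\dist(S_{j,i},S_{j,i'})\ge2\delta_j$ whenever $i\ne i'$. Then the complement of their closures occupies at least a fraction $\prod_j(1+\sqrt2/\delta_j)^{-1}$ of the volume of $\Sigma$.
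\end{lem}
\begin{proof}
Put $\chi_{j,i}=\max\{0,1-\dist(\cdot,S_{j,i})/\delta_j\}$ and $\chi_j=\sum_i\chi_{j,i}$. For fixed $j$, at most one $\chi_{j,i}$ is positive at any point. Moreover $\chi_{j,i}=0$ on the face $\theta_i=0$. Define
\[
G_0=\mathrm{id},\qquad G_j=(1-\chi_j)G_{j-1}+\sum_i\chi_{j,i}e_i.
\]
Then $G=G_m$ is a Lipschitz self-map of $\Sigma$ that preserves every face, so it is onto.

Consider an interior point where all $\chi_{j,i}$ are differentiable. The gradient of $\chi_{j,i}$ vanishes if its value is $0$ or $1$. For each $j$, therefore, at most one of these gradients is nonzero. Call it $w_j$, and put $w_j=0$ if there is none. Differentiating the recursion on the tangent space of $\Sigma$ gives
\[
DG=aI+\sum_{j=1}^mv_jw_j^\top,\qquad a=\prod_j(1-\chi_j),\qquad\|v_j\|\le\sqrt2,\qquad\|w_j\|\le1/\delta_j.
\]
On the closure of $S_{j,i}$ we have $a=0$ and $w_j=0$. The rank is then at most $m-1<d$, so $\det DG=0$. Elsewhere, the Cauchy--Binet formula and Hadamard's inequality give
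\[
|\det DG|=\Big|\sum_{J\subseteq\{1,\dots,m\}}a^{d-|J|}\det\big(\langle w_j,v_l\rangle\big)_{j,l\in J}\Big|\le\prod_j(1+\sqrt2/\delta_j).
\]
The result follows from $\vol(\Sigma)\le\int_\Sigma|\det DG|$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
\emph{Geometry of the models.} We find $\eps,\zeta,\kappa>0$, a number $g_0$, sets $X_1,\dots,X_{d+1}\subset\R^n$ and a Lipschitz map $\psi:\Sigma\to\Y$ with the properties below. Here $B_y$ is the closed ball of radius $\zeta$ about $y$, $B=\bigcup_{y\in\Y}B_y$, and $L_y=\{x:\Psi(x;y)\le g_0+\zeta^2/2\}$.
\begin{itemize}
\item[(G1)] Near $B$, $g=g_0$ and $\prox_{\gamma g}$ is the identity. In particular $P_y(x)=(1-\gamma)x+\gamma y$ on $B_y$.
\item[(G2)] $L_y\subseteq B_y\cup\bigcup_iX_i$, and the sets $B,X_1,\dots,X_{d+1}$ are at mutual distance at least $\kappa$.
\item[(G3)] If $y=\psi(\theta)$, then $\Psi^*(y)<g_0-\eps$. If also $\theta_i<\kappa$, then $L_y\cap X_i=\emptyset$.
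\end{itemize}
By (G1), the PG iterates of $y+\zeta e_1$ are $y+(1-\gamma)^k\zeta e_1$, and they are all regular.

In model (S), choose $\beta\in(0,1)$ with
\[
\sqrt{1-\beta}-\sqrt{(n+1)\beta}>\max\{1/2,\sqrt\gamma\},\qquad\gamma(1+\beta)<1.
\]
Put $g_0=n/2$, $\zeta^2=\beta/(4n)$, $\kappa=1/(2n)$ and $q_i=y_i^2-1\in[-\beta,\beta]$. If $Z$ is the set of zero coordinates of $x$, then
\begin{equation}
2(\Psi(x;y)-g_0)=\sum_{i\in Z}q_i+\sum_{i\notin Z}(x_i-y_i)^2.\label{eq:l0}
\end{equation}
Hence every nonzero coordinate of a point of $L_y$ exceeds $\max\{1/2,\sqrt\gamma\}$, as does every coordinate of a point of $B$. The proximal map is hard thresholding at $\sqrt\gamma$, so (G1) holds. Let $X_i$ consist of the points whose coordinates all lie in $\{0\}\cup[1/2,\infty)$ and whose first zero coordinate is the $i$-th. Then (G2) holds.

Put $\alpha_0=\beta/(8n^2)$ and $\eps=\alpha_0/4$. For $\alpha\in[\alpha_0,2\alpha_0]$, define $\psi=\psi_\alpha$ by
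\[
q_i=\beta\big(\max_l\theta_l-\theta_i\big)-\alpha.
\]
Some $q_i$ equals $-\alpha$, so $\Psi^*\le g_0-\alpha_0/2$. If $\theta_i<\kappa$ and $i\in Z$, the right side of Eq.~\eqref{eq:l0} exceeds $\beta/(2n)-n\alpha\ge\zeta^2$. This proves (G3). The map $(\theta,\alpha)\mapsto\psi_\alpha(\theta)$ is bi-Lipschitz onto its image, because $\alpha=-\min_iq_i$ and $\theta_i=1/n+(\frac1n\sum_lq_l-q_i)/\beta$.

In model (V), put $g_0=0$, $\zeta=1/n$, $\kappa=1/(2n+2)$, $\eps=1/(4n)$, $X_i=\{2p_i\}$ and $\psi(\theta)=\sum_i\theta_ip_i$. Points of $B$ have norm at most $3/2$, which gives (G2). For $z\in B$, the proximal objective is $0$ at $z$ and at least $\frac1{8\gamma}-\frac94>0$ at $2p_i$. This gives (G1). For $y=\psi(\theta)$,
\[
2\Psi(2p_i;y)=\|y\|^2-4\langle p_i,y\rangle-\frac1n,\qquad\langle p_i,y\rangle=\frac{(n+1)\theta_i-1}{n}.
\]
Since $\max_i\langle p_i,y\rangle\ge\|y\|^2$, we have $\Psi^*\le-1/(2n)$. If $\theta_i<\kappa$, then $2\Psi(2p_i;y)>1/n\ge\zeta^2$. This proves (G3). It also shows $M(y)\subseteq\{2p_1,\dots,2p_{n+1}\}$, so the model is in general position.

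\emph{Part (a).} Say that a run \emph{exits} when it first accepts a proposal in some $X_i$. By (G1) and (G2), all earlier iterates and accepted proposals lie in $B_y$, where $\Psi\ge g_0$. By (G3), an observation $\psi(\theta)$ with no exit in the first $K$ iterations belongs to $\F^K_\eps$.

Suppose the run for $\psi(\theta)$ exits into $X_i$ at iteration $k\le K-1$, after the decisions $s\in\{0,1\}^k$. Pad $s$ with ones to obtain a leaf $t=s1\cdots1$, and put $\theta$ in $S_{t,i}$. By (G3), $\theta_i\ge\kappa$ on this set.

Take $\theta\in S_{t,i}$ and $\theta'\in S_{t,i'}$ with $i\ne i'$. Let $y,y'$ be the observations, and assume their exit times satisfy $k\le k'$. The first $k$ decisions of the two runs agree, and $u^k(y)\in X_i$. If $k'=k$, then $u^k(y')\in X_{i'}$. If $k'>k$, the padding forces letter $k+1$ of $t$ to be $1$. The proposal $u^k(y')$ was then accepted without an exit, so it lies in $B$. In either case
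\begin{equation}
\Delta u^k\ge\kappa.\label{eq:gap}
\end{equation}

Initially $\Delta x^0=\Delta y$. By (G1), a common rejection does not increase $\max\{\Delta x^j,\Delta y\}$, and a common acceptance multiplies it by at most $\Lambda$. Therefore
\[
\Delta u^k\le\Lambda^{\nu(t)+1}\Delta y.
\]
Together with Eq.~\eqref{eq:gap}, this verifies the hypotheses of Lemma~\ref{lem:kkm} with $m=2^{K-1}$ and $\delta_t=c_0\Lambda^{-\nu(t)-1}$. Here $c_0>0$ depends only on $\kappa$ and the Lipschitz constant of $\psi$. By Eq.~\eqref{eq:sum}, the parameters with no exit occupy a fraction at least $c\Lambda^{-\omega_K}$ of $\Sigma$.

If the modules are only continuous, they are uniformly continuous on $B\times\Y$. Eq.~\eqref{eq:gap} again bounds $\Delta y$ away from zero, and the lemma gives a positive fraction.

In model (V), $\psi$ is an affine bijection, so the volume bound follows. In model (S), the set of observations with no exit is Borel and the bounds are uniform in $\alpha$. Integrate over $\alpha$ and use the bi-Lipschitz parametrization.

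\emph{Part (b).} Now $x^K$ is $\Lambda^K$-Lipschitz in $y$. By (G2) and (G3), success at $y=\psi(\theta)$ requires $x^K(y)\in L_y\cap X_i$ for some $i$. Let $S_{1,i}$ be the set of such $\theta$. Apply Lemma~\ref{lem:kkm} with $m=1$ and $\delta_1=c_0\Lambda^{-K}$, and conclude as in (a).

\emph{Part (c).} It remains to treat model (S). On $L_y$, the map $P_y$ keeps zero coordinates at zero, because $\gamma y_i<\sqrt\gamma$. It sends each other coordinate to $(1-\gamma)x_i+\gamma y_i$. Hence $P$ is uniformly continuous on $\{(x,y):y\in\Y,\ x\in L_y\}$. It follows that $x^K$ is uniformly continuous on each of the at most $2^K$ sets of observations with a common decision word. Every neighborhood of $(1,\dots,1)$ contains $2^n$ observations whose unique minimizers have different supports, and hence mutual distances at least $1/2$. In a small enough neighborhood these observations need different words. Thus $2^K\ge2^n$.
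\end{proof}

\subsubsection{Proof of Corollary~\ref{cor:critical}}
\begin{proof}
For the first statement, use Lemma~\ref{lem:grid} with $m=n+1$ and propose the points $\Xi_j(\Pi(a_j(y)/\delta_0))$ in turn. At least one is $\eps$-optimal.

For the second, $y$ is the only point of $B_y$ with $\Psi\le g_0$, and $P_y(y)=y$. The iterates thus equal $y$ until an exit. Let $\A_1,\dots,\A_m$, $m\le d$, be the distinct modules. Let $S_{j,i}$ be the set of $\theta$ for which $\A_j(y,y)\in L_y\cap X_i$ at $y=\psi(\theta)$. Uniform continuity, (G2) and (G3) verify the hypotheses of Lemma~\ref{lem:kkm} for some $\delta_j>0$. Outside these sets no exit ever occurs. We conclude as in the proof of Theorem~\ref{thm:lower}(a).
\end{proof}

\subsection{Applications}
\subsubsection{Proof of Corollary~\ref{cor:deconv}}
\begin{proof}
Let $K=K_n$, and take $F_t$, $\phi_t$ and $h_s$ from Eqs.~\eqref{eq:cand} and \eqref{eq:h}. By Lemma~\ref{lem:wire}(b), it suffices to build a tree satisfying Eq.~\eqref{eq:test} for which $(s,y)\mapsto\A_f(x_s(y),y)$ is injective.

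The matrix $Q=I-\gamma T^\top T$ has its eigenvalues in $(0,1)$. Choose $w$ so that none of the vectors $w_k=Q^kw$, $0\le k\le K$, has a zero coordinate. These vectors are distinct. We take $x^0=Rw$ with $R$ large.

For a scalar $z$ of large modulus, every minimizer of $\gamma\lambda|t|^p+\frac12(t-z)^2$ lies within $\sqrt{2\gamma\lambda|z|^p}\le|z|/2$ of $z$. On that interval the objective is smooth and strictly convex, and the first two derivatives of $|t|^p$ tend to zero. Consequently, on balls of any fixed radius about $Rw_k$, $k<K$, all pairs with $y\in\Y$ are regular for large $R$. On these balls $\nabla g\to0$ and
\begin{equation}
P_y(x)=Qx+\gamma T^\top y+o(1)\quad\text{in }C^1\text{ as }R\to\infty.\label{eq:far}
\end{equation}

Choose nonzero vectors $v_k\perp T^\top Tw_k$. For $k=|s|$, define
\[
c_\emptyset=0,\qquad c_{s0}=Qc_s,\qquad c_{s1}=Q(c_s+v_k),\qquad H_k=\gamma\sum_{j<k}Q^j,
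\]
and put $\bar x_s(y)=Rw_k+c_s+H_kT^\top y$. Then
\begin{equation}
(T^\top T+\tau I)\A_f(\bar x_s(y),y)=\tau Rw_k+\tau c_s+(I+\tau H_k)T^\top y.\label{eq:affine}
\end{equation}
Each of these affine maps is injective. For distinct words of length $k$, the difference $c_s-c_{s'}$ is a nontrivial combination of the vectors $Q^{k-j}v_j$, $j<k$, with coefficients in $\{0,\pm1\}$. Choose $\|v_0\|,\|v_1\|,\dots$ successively large enough, independently of $R$. The images of $\Y$ under the maps \eqref{eq:affine} are then at distance at least $1$ for distinct words of equal length. For large $R$ the same holds for words of different lengths.

We construct the tree inductively so that $x_s-\bar x_s\to0$ in Lipschitz norm, meaning the supremum norm plus the Lipschitz constant. At an inner node, seek $u_s=x_s+v_k+\theta w_k$ with a scalar $\theta=\theta(y)$. Since $v_k\perp T^\top Tw_k$,
\[
\Psi(u_s;y)-\Psi(x_s;y)=R\theta\|Tw_k\|^2+\Phi(\theta,y),
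\]
where $\Phi$ is bounded and Lipschitz on $[-1,1]\times\Y$, uniformly in $R$. Eq.~\eqref{eq:test} with $\eta=1$ becomes
\[
\theta=\frac{h_s(y)-\Phi(\theta,y)}{R\|Tw_k\|^2}.
\]
For large $R$ the right side is a contraction of $[-1,1]$, and its fixed point has Lipschitz norm $O(1/R)$ as a function of $y$. Eq.~\eqref{eq:far} now carries the induction to both children.

Perturbations that are small in Lipschitz norm preserve the injectivity of the maps \eqref{eq:affine} and the disjointness of their images. The required map is therefore injective for large $R$. The choice of $R$ does not depend on $\eps$, because every $h_s$ is bounded by $1$ and $2$-Lipschitz.
\end{proof}

\subsubsection{Proof of Corollary~\ref{cor:mixture}}
\begin{proof}
The function $f(\cdot;y)+g_a$ has a unique minimizer $x_a(y)$, which is affine in $y$. Its minimum $V_a(y)$ is quadratic, with gradient $y-Tx_a(y)$. Fix an index set $J$ and $b\in J$. By Sard's theorem, for almost all offsets the vector $(c_b-c_a)_{a\in J\setminus\{b\}}$ is a regular value of the map $(V_a-V_b)_{a\in J\setminus\{b\}}$. Wherever the components in $J$ tie, the vectors $Tx_b(y)-Tx_a(y)$, $a\in J\setminus\{b\}$, are then linearly independent. There are finitely many sets $J$, so affine independence holds for all $y$ simultaneously.

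In particular, for $a\ne b$ the continuous function $\|x_a-x_b\|$ is positive on the compact subset of $\Y$ where $a$ and $b$ tie. This gives the separation constant $\sigma$. Theorem~\ref{thm:log}(b) completes the proof.
\end{proof}

\end{document}
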